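\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Sb}{\bar{\boldsymbol{\Sigma}}}

\title{\textbf{A Short Proof of the Guarantee for Randomized-Greedy Sampling of Bandlimited Graph Signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
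We revisit the bound of Hashemi, Shafipour, Vikalo, and Mateos on the expected mean-square error of randomized-greedy sampling of non-stationary graph signals. Their proof follows the optimal nodes that have not yet been selected. It estimates the chance of drawing one of them through the asymptotics of harmonic numbers, and then linearizes the estimate by concavity. We replace these steps with one observation: when all nodes of the graph are shuffled, the identity of the first optimal node is uniform and independent of its position. The resulting proof takes less than a page, imports no lemma, and gives the full theorem with a slightly better exponent.
\\\\\noindent
\textbf{Keywords:} graph signal processing, sampling, weak submodularity, randomized greedy algorithms, random permutations
\end{abstract}

\section{Introduction}\label{sec:intro}
Measurements on a network are often costly, and one would like to infer the state of all nodes from a few of them. This is possible when the signal is a combination of a small number of graph frequencies. Which nodes are observed then determines the quality of the reconstruction.

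Consider a graph with node set $\cN$, $|\cN|=N$, and a budget of $m$ noisy samples. The greedy method \cite{chamon} repeatedly adds the node that most reduces the mean-square error (MSE), and examines every remaining node to find it. Its randomized version examines only $s\approx\frac Nm\log\frac1\epsilon$ random candidates per iteration. Hashemi et al.\ \cite[Theorem 2]{source} showed that this version achieves, in expectation, a fraction
\begin{equation}\label{eq:alpha}
\alpha=1-e^{-1/c}-\frac{\epsilon^\beta}{c}
\end{equation}
of the optimal reduction in MSE. Here $c\geq1$ measures the departure of the objective from submodularity, and
\begin{equation}\label{eq:beta}
\beta=1+\max\Big\{0,\ \frac{s}{2N}-\frac{1}{2(N-s)}\Big\},
\end{equation}
read as $1$ when $s=N$. This is the main guarantee of \cite{source} and the subject of the present paper.

\subsection{Related work}
Greedy algorithms are analyzed by showing that each iteration closes a fixed fraction of the gap to the optimum. The argument is due to Nemhauser, Wolsey, and Fisher \cite{nwf}, and Das and Kempe \cite{das} carried it over to weakly submodular objectives. Mirzasoleiman et al.\ \cite{lazier} proved the factor $1-1/e-\epsilon$ for the randomized algorithm in the submodular case; see also \cite[Theorem 1.3]{apples}. Their key lemma estimates the probability that the candidates meet the unselected part of an optimal set, linearizes it in the size of that part, and observes that the optimal node so found is uniform. Khanna et al.\ \cite{khanna} extended the lemma to weakly submodular functions. Harshaw et al.\ \cite[Lemmas 4--6]{harshaw} draw candidates independently from the entire ground set and average over the entire optimal set, which is the closest precedent for our argument. Random orders are also standard in streaming submodular maximization, for example in \cite{liu}.

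The guarantees in \cite{lazier,apples,khanna,harshaw} have a loss term of order $\epsilon$. The exponent $\beta$ is the benefit of drawing candidates without replacement. It appears in \cite{source} and in the companion paper on sensor selection \cite[Theorem 2]{sensor}. To obtain it, the proof in \cite{source} applies the inequality of arithmetic and geometric means, expands a difference of harmonic numbers, and treats the two branches of \eqref{eq:beta} separately. It then linearizes by concavity and invokes two lemmas from other papers. Table~\ref{tab:compare} compares these analyses with ours.

\subsection{Contribution}
We prove \cite[Theorem 2]{source} by generating each candidate set from a random ordering of \emph{all} nodes, including those already selected. The algorithm is unchanged. The event that drives the analysis, namely that an optimal node lies in the first $s$ places, then no longer depends on the current sampling set. Its probability is given by a single ratio of binomial coefficients, so there is nothing to linearize and no asymptotic expansion is needed. The exponent comes out as $1+\frac{s}{2N}$, which is larger than \eqref{eq:beta}.

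The telescoping sum and the recursion that surround this step are the classical ones \cite{nwf,das}, and the use of a uniformly random optimal node goes back to \cite{lazier}. That the first member of a set in a random order is uniform on the set is a standard fact, familiar from min-wise hashing \cite{broder}. Our contribution is the coupling that applies it to the without-replacement algorithm. To make the guarantee explicit, we also include a brief derivation of the bound on $c$ in \cite[Theorem 4]{source}. The conditional high-probability statement \cite[Theorem 3]{source} is not treated here.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:alg} recalls the algorithm and states the results, and Section~\ref{sec:concl} concludes. Appendix~\ref{pf:main} contains the whole proof of the main theorem, and Appendix~\ref{pf:curv} bounds the curvature. Appendix~\ref{app:nonbayes} is a short comment on the separate non-Bayesian result of \cite{source}.

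\begin{table}[t]\centering\footnotesize
\caption{Ingredients in analyses of one randomized-greedy iteration.}
\label{tab:compare}
\begin{tabular}{@{}llll@{}}\toprule
Analysis & Loss & Probability of missing the optimal nodes & Concavity step\\\midrule
\cite{lazier,harshaw} & $\epsilon$ & independent draws & yes\\
\cite{source} & $\epsilon^{\beta}$ & AM--GM, harmonic numbers, two cases & yes\\
This paper & $\epsilon^{1+s/(2N)}$ & one ratio of binomial coefficients & no\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We follow the notation of \cite{source}. For symmetric matrices, $\preceq$ is the positive semidefinite order, and $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues. The indicator of an event $A$ is $\mathbf{1}_A$. Logarithms are natural.

\subsection{Spectrally sparse graph signals}
The signal is $\bx=\bU\bar{\bx}$, where the orthonormal columns of $\bU\in\mathbb{R}^{N\times k}$ are the active graph Fourier modes. The rows $\bu_j^\top$ of $\bU$ are assumed nonzero, as in \cite{source}, and they satisfy $\sum_j\bu_j\bu_j^\top=\bI_k$. The coefficient vector $\bar{\bx}$ has mean zero and a positive definite covariance $\bW$. We do not require $\bW$ to be diagonal, so the signal may be non-stationary. A sample at node $j$ carries independent zero-mean noise of variance $\sigma_j^2>0$.

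\subsection{Submodularity and weak submodular functions}
A function $f:2^{\cN}\to\mathbb{R}$ has marginal gains $f_j(\cS)=f(\cS\cup\{j\})-f(\cS)$, and it is monotone if they are all nonnegative. We use this notation for every node, so that $f_j(\cS)=0$ when $j\in\cS$.

\begin{definition}[\textbf{Curvature}]
Suppose that $f_j(\cS)>0$ whenever $j\notin\cS$. The maximum element-wise curvature $\mathcal{C}_f$ is the largest value of $f_j(\cT)/f_j(\cS)$ over $\cS\subsetneq\cT\subset\cN$ and $j\notin\cT$.
\end{definition}

With $c=\max\{1,\mathcal{C}_f\}$, the definition gives
\begin{equation}\label{eq:curv}
f_j(\cT)\leq c\,f_j(\cS)\qquad\text{for all }\cS\subseteq\cT\subseteq\cN\text{ and all }j\in\cN,
\end{equation}
since the left side vanishes for $j\in\cT$. Submodular functions have $c=1$.

\section{Bayesian Sampling of Graph Signals}\label{sec:alg}
When the nodes in $\cS$ are sampled, the best linear estimator of $\bar{\bx}$ has error covariance
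\begin{equation}\label{eq:cov}
\Sb_{\cS}=\Big(\bW^{-1}+\sum_{j\in\cS}\sigma_j^{-2}\bu_j\bu_j^\top\Big)^{-1},
\end{equation}
and the MSE of the reconstructed signal is $\Tr(\Sb_{\cS})$. Fix $1\leq m\leq N$, and let $\cO$ minimize the MSE over sets of at most $m$ nodes.

\subsection{Randomized-greedy selection sampling}
Let $f(\cS)=\Tr(\bW-\Sb_{\cS})$ be the reduction in MSE, so that $f(\emptyset)=0$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:gain}
f_j(\cS)=\frac{\bu_j^\top\Sb_{\cS}^2\bu_j}{\sigma_j^2+\bu_j^\top\Sb_{\cS}\bu_j}>0\qquad(j\notin\cS).
\end{equation}
Hence $f$ is strictly increasing, and $|\cO|=m$. Algorithm~\ref{alg:rg} is Algorithm~2 of \cite{source}, with the rounding of $s$ made explicit. The condition $\epsilon\geq e^{-m}$ ensures that $s\leq N$.

\begin{algorithm}[h]
\caption{Randomized-greedy graph sampling \cite{source}}
\label{alg:rg}
\begin{algorithmic}[1]
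\STATE \textbf{Input:} $f$, $m$, and $\epsilon\in[e^{-m},1)$.
\STATE Set $\cS=\emptyset$ and $s=\lceil\frac Nm\log\frac1\epsilon\rceil$.
\WHILE{$|\cS|<m$}
\STATE Draw a uniformly random subset $\cR\subseteq\cN\setminus\cS$ of size $\min\{s,N-|\cS|\}$.
\STATE Add to $\cS$ any $j\in\cR$ that maximizes $f_j(\cS)$.
\ENDWHILE
\RETURN $\cS_{rg}=\cS$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
The next theorem contains \cite[Theorem 2]{source}, because the exponent \eqref{eq:beta} is at most $1+\frac{s}{2N}$, whether or not $s$ is rounded in \eqref{eq:beta}.

\begin{theorem}\label{thm:main}
Let $c=\max\{1,\mathcal{C}_f\}$ and $e^{-m}\leq\epsilon<1$. For any $\beta\leq1+\frac{s}{2N}$, put $\alpha=1-e^{-1/c}-\epsilon^\beta/c$. Then the output of Algorithm~\ref{alg:rg} satisfies
\begin{equation}\label{eq:main}
\E\big[\Tr(\Sb_{\cS_{rg}})\big]\leq\alpha\Tr(\Sb_{\cO})+(1-\alpha)\Tr(\bW).
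\end{equation}
\end{theorem}
\begin{proof}
We shuffle the nodes and compare the algorithm's choice with the first optimal node in the list. The complete argument is in Appendix~\ref{pf:main}.
\end{proof}

The proof uses only monotonicity, $f(\emptyset)=0$, and \eqref{eq:curv}. It therefore gives $\E[f(\cS_{rg})]\geq\alpha f(\cO)$ for every set function with these properties, including the sensor selection objective of \cite{sensor}.

The constant $c$ can be bounded in terms of the model. The first inequality below is the eigenvalue bound of Chamon, Pappas, and Ribeiro \cite[Theorem 3]{kalman}, specialized to graph sampling. The last expression is the bound of \cite[Theorem 4]{source}. Theorem~\ref{thm:main} does not depend on either.

\begin{theorem}\label{thm:curv}
With $\sigma^2=\min_j\sigma_j^2$,
\[
c\leq\frac{\lambda_{\max}(\bW)}{\lambda_{\min}(\bW)}+\frac{\lambda_{\max}(\bW)}{\sigma^2}
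\leq\frac{\lambda_{\max}^2(\bW)}{\lambda_{\min}^2(\bW)}\Big(1+\frac{\lambda_{\max}(\bW)}{\sigma^2}\Big)^3 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:curv}.
\end{proof}

\section{Conclusion}\label{sec:concl}
The expected-MSE guarantee for randomized-greedy graph sampling follows from one random ordering of the nodes per iteration, placed inside the classical greedy recursion. Keeping the selected nodes in the ordering makes the relevant probability the same in every iteration. The improved exponent for sampling without replacement is then just the quadratic term in the expansion of $\log(1-s/N)$.

\begin{appendices}
\section{Proof of Theorem \ref{thm:main}}\label{pf:main}
Write $\cO=\{o_1,\dots,o_m\}$ and $\Delta(\cS)=f(\cO)-f(\cS)$. Condition on the run of the algorithm up to some iteration, and let $\cS$ be the current set. By monotonicity and \eqref{eq:curv},
\begin{equation}\label{eq:gap}
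\Delta(\cS)\leq f(\cS\cup\cO)-f(\cS)=\sum_{l=1}^m f_{o_l}(\cS\cup\{o_1,\dots,o_{l-1}\})\leq c\sum_{j\in\cO}f_j(\cS).
\end{equation}

List all $N$ nodes in uniformly random order. Let $\cR$ consist of the first $s$ listed nodes outside $\cS$, or all of them if there are fewer. This is the distribution that the algorithm prescribes. Let $J$ be the first node of $\cO$ in the list, and let $A$ be the event that $J$ is in one of the first $s$ places.

On $A$, either $J\in\cR$, or $J\in\cS$ and $f_J(\cS)=0$. So the gain $G=\max_{j\in\cR}f_j(\cS)\geq0$ of the iteration satisfies $G\geq\mathbf{1}_A\,f_J(\cS)$. The set of places occupied by $\cO$ determines $A$, and given this set, $J$ is uniform on $\cO$. Writing $\delta=1-\Pr(A)$, we get from \eqref{eq:gap} that
\begin{equation}\label{eq:step}
\E[G]\geq(1-\delta)\,\frac1m\sum_{j\in\cO}f_j(\cS)\geq\frac{1-\delta}{cm}\,\Delta(\cS).
\end{equation}

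The event $A$ fails exactly when $\cO$ occupies $m$ of the last $N-s$ places. Thus $\delta$ is the same in every iteration, and with $x=s/N$,
\begin{equation}\label{eq:miss}
\delta=\binom{N-s}{m}\Big/\binom{N}{m}\leq(1-x)^m\leq e^{-mx(1+x/2)}\leq\epsilon^{1+x/2}\leq\epsilon^\beta .
\end{equation}
Here the ratio is either zero or a product of $m$ factors $\frac{N-s-l}{N-l}\leq1-x$. We also used $1-x\leq e^{-x-x^2/2}$ on $[0,1]$ and $mx\geq\log\frac1\epsilon$.

Each iteration lowers $\Delta$ by $G$, and $\Delta(\emptyset)=f(\cO)\geq0$. Applying \eqref{eq:step} to the $m$ iterations gives
\[
\E[\Delta(\cS_{rg})]\leq\Big(1-\frac{1-\delta}{cm}\Big)^m f(\cO)\leq e^{-(1-\delta)/c}f(\cO)\leq\Big(e^{-1/c}+\frac{\delta}{c}\Big)f(\cO)\leq(1-\alpha)f(\cO),
\]
where the third inequality holds because $e^{-t}$ is $1$-Lipschitz for $t\geq0$. Since $\Delta(\cS_{rg})=\Tr(\Sb_{\cS_{rg}})-\Tr(\Sb_{\cO})$ and $f(\cO)=\Tr(\bW)-\Tr(\Sb_{\cO})$, this is \eqref{eq:main}. \qed

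\section{Proof of Theorem \ref{thm:curv}}\label{pf:curv}
Put $a=(\lambda_{\min}(\bW)^{-1}+\sigma^{-2})^{-1}$ and $b=\lambda_{\max}(\bW)$. By \eqref{eq:cov} and $\sum_j\bu_j\bu_j^\top=\bI_k$, the eigenvalues of every $\Sb_{\cS}$ lie in $[a,b]$. Hence $a\Sb_{\cS}\preceq\Sb_{\cS}^2\preceq b\Sb_{\cS}$, and \eqref{eq:gain} gives, for $j\notin\cS$,
\[
a\,h_j(\cS)\leq f_j(\cS)\leq b\,h_j(\cS),\qquad\text{where }\ h_j(\cS)=\frac{\bu_j^\top\Sb_{\cS}\bu_j}{\sigma_j^2+\bu_j^\top\Sb_{\cS}\bu_j}.
\]
If $\cS\subseteq\cT$ and $j\notin\cT$, then $\Sb_{\cT}\preceq\Sb_{\cS}$, and so $f_j(\cT)\leq b\,h_j(\cT)\leq b\,h_j(\cS)\leq(b/a)f_j(\cS)$. As $b/a\geq1$, this proves $c\leq b/a$, which is the first inequality. The second holds because $\kappa+t\leq\kappa^2(1+t)^3$ for $\kappa\geq1$ and $t\geq0$. \qed

\section{A comment on the non-Bayesian scheme}\label{app:nonbayes}
This appendix is independent of the results above. Algorithm~1 of \cite{source} sets aside a row $\bu_\ell$ of least norm. In each of $k$ steps it selects a new node $j\neq\ell$ maximizing $|\mathbf{r}^\top\bu_j|^2/\|\bu_j\|^2$, where $\mathbf{r}$ is the component of $\bu_\ell$ orthogonal to the rows already selected. Theorem~1 of \cite{source} asserts that the $k$ selected rows are linearly independent.

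That assertion needs a rule for ties. Take the star with three leaves and the adjacency eigenvectors for $\pm\sqrt3$. Each leaf has the row $(1,1)/\sqrt6$, and the center has the row $(1,-1)/\sqrt2$. One leaf is set aside and a second is selected. Then $\mathbf{r}=\mathbf{0}$, so the third leaf may be selected next, and the two selected rows coincide.

The assertion is true if $N>k$ and ties are broken in favor of rows outside the current span. Indeed, $\|\bu_\ell\|^2\leq k/N<1$, so $\sum_{j\neq\ell}\bu_j\bu_j^\top=\bI_k-\bu_\ell\bu_\ell^\top$ is positive definite. At each of the $k$ steps, some candidate therefore lies outside the current span. Candidates inside the span have score zero, so the selected row lies outside it.
\end{appendices}

\begin{thebibliography}{99}
\bibitem{chamon} L.~F.~O. Chamon and A.~Ribeiro, ``Greedy sampling of graph signals,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~1, pp.~34--47, 2018.
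\bibitem{source} A.~Hashemi, R.~Shafipour, H.~Vikalo, and G.~Mateos, ``Towards accelerated greedy sampling and reconstruction of bandlimited graph signals,'' arXiv:1807.07222.
\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol.~14, pp.~265--294, 1978.
\bibitem{das} A.~Das and D.~Kempe, ``Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection,'' in \emph{Proc. ICML}, 2011.
\bibitem{lazier} B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and A.~Krause, ``Lazier than lazy greedy,'' in \emph{Proc. AAAI}, 2015. arXiv:1409.7938.
\bibitem{apples} N.~Buchbinder, M.~Feldman, and R.~Schwartz, ``Comparing apples and oranges: Query tradeoff in submodular maximization,'' arXiv:1410.0773.
\bibitem{khanna} R.~Khanna, E.~R. Elenberg, A.~G. Dimakis, S.~Negahban, and J.~Ghosh, ``Scalable greedy feature selection via weak submodularity,'' in \emph{Proc. AISTATS}, 2017. arXiv:1703.02723.
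\bibitem{harshaw} C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi, ``Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications,'' in \emph{Proc. ICML}, 2019. arXiv:1904.09354.
\bibitem{liu} P.~Liu, A.~Rubinstein, J.~Vondr\'ak, and J.~Zhao, ``Cardinality constrained submodular maximization for random streams,'' arXiv:2111.07217.
\bibitem{sensor} A.~Hashemi, M.~Ghasemi, H.~Vikalo, and U.~Topcu, ``Randomized greedy sensor selection: Leveraging weak submodularity,'' arXiv:1807.08627.
\bibitem{broder} A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher, ``Min-wise independent permutations,'' \emph{J. Comput. Syst. Sci.}, vol.~60, no.~3, pp.~630--659, 2000.
\bibitem{kalman} L.~F.~O. Chamon, G.~J. Pappas, and A.~Ribeiro, ``Approximate supermodularity of Kalman filter sensor selection,'' arXiv:1912.03799.
\end{thebibliography}
\end{document}
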